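\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\1}{\mathbf 1}

\title{\bf A Short Proof That the Extreme Scores of a Random Round-Robin Tournament Are Distinct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ equally strong players play a round-robin tournament in which each match divides one point between two players, independently of the other matches and according to a fixed nondegenerate distribution. Malinovsky proved that, for countably many possible outcomes, the $k(n)$ largest scores are distinct with probability tending to one when $k(n)\to\infty$ and $k(n)=o\bigl((n/\log n)^{1/4}\bigr)$. We give a short, self-contained proof of this theorem. It rests on the fact that replaying one match does not change the expectation of a weighted sum of the top scores, and it needs no large deviation asymptotics, concentration function estimates or negative association. For all $n\ge2$ and $1\le k\le n$, it shows that the probability of a tie among the $k$ largest scores is at most
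$$
\frac1\rho\binom k2\sqrt{\frac{\log n}{2(n-1)}},
$$
where $\rho$ is the mean absolute deviation of the outcome of one match.
\end{abstract}

\section{Introduction and Problem Statement}

Let $n\ge2$ players meet in a round-robin tournament, so that every two of them play one match. Write $X_{ij}$ for the number of points that player $i$ earns against player $j$. The score of player $i$ is
$$
s_i(n)=\sum_{j\ne i}X_{ij}.
$$

Model $M_{[0,1]}$: The variables $X_{ij}$, $i<j$, are independent, and $X_{ji}=1-X_{ij}$. All the $X_{ij}$, $i\ne j$, have the same distribution, which does not depend on $n$, is carried by a countable subset of $[0,1]$, and is not a point mass. It follows that $X_{ij}-\frac12$ is symmetric about zero and that
$$
\rho=\Ebb\bigl|X_{12}-\tfrac12\bigr|>0 .
$$
When every match is won or lost on the toss of a fair coin we obtain the classical Model $M_1$, in which $\rho=\frac12$. For background on tournaments and paired comparisons, see \cite{Moon1968} and \cite{D1988}.

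Denote by $r_n(M)$ the probability that, under model $M$, exactly one player attains the highest score. The assertion $r_n(M_1)\to1$ appears without proof in \cite{E1967}. It was proved by \cite{MM2024}, who adapted a method of \cite{EW1977}, and \cite{AM2026} established it for Model $M_{[0,1]}$.

Arrange the scores as $s_{(1)}(n)\le\cdots\le s_{(n)}(n)$ and, for $1\le k\le n$, let
$$
U_{n,k}=\bigl\{s_{(n-k+1)}(n)<s_{(n-k+2)}(n)<\cdots<s_{(n)}(n)\bigr\}.
$$
\citet{M2026} proved that $\Pbb(U_{n,k(n)})\to1$ in Model $M_{[0,1]}$ when $k(n)\to\infty$ subject to the growth condition \eqref{eq:cond} below. The revised version of that paper writes the condition as $k(n)=o\bigl((n/\log n)^{1/4}\bigr)$ and sketches a proof of its necessity for lattice distributions. The same scale was found by \cite{B1981} for the largest degrees of an Erd\H{o}s--R\'enyi graph with fixed edge probability.

The proof in \cite{M2026} locates a threshold by means of a Cram\'er-type large deviation theorem. It then shows that at least $k$ scores exceed the threshold, using Chebyshev's inequality and the negative association of the scores \citep{MR2023}. Finally, it rules out ties above the threshold by exponential tilting and the concentration function inequality of \cite{R1961}.

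In this note we prove the theorem without a threshold, and we never estimate the probability that a score takes a given value. Give the $k$ best players the weights $k-1,k-2,\ldots,0$, and let $F$ be the weighted sum of their centered scores. Replay each match in turn, starting each time from the original tournament. If the weights stay where they are, the replays lose a total of $F$ on average. If two of the $k$ best players are tied, however, we may exchange their weights after seeing the new result, and this gains a total of at least $\rho(n-1)$ on average. Since a replay does not change $\Ebb F$, the probability of a tie is at most $\Ebb F/(\rho(n-1))$. A standard bound on the expected maximum score finishes the proof.

The ingredients have well-known precedents. Resampling one coordinate is the device behind the inequality of \cite{ES1981} and the exchangeable pairs of \cite{S1986}. Varying one coordinate at a time to show that a random linear function has a unique optimizer is the idea of the isolation lemma of \cite{MVV1987}, although that lemma needs each coordinate to have many possible values. For Gaussian vectors, \cite{CCK2015} bound the concentration function of the maximum in terms of an expected maximum. Lemma~\ref{lem:max} below is a textbook estimate \citep[Section~2.5]{BLM2013}, whose proof we include. We are not aware of an earlier appearance of Lemma~\ref{lem:replay}.

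\section{Main Result}

\begin{thm}
\label{thm1}
Assume Model $M_{[0,1]}$. For all $n\ge2$ and $1\le k\le n$,
\begin{equation}
\label{eq:main}
\Pbb\bigl(U_{n,k}^{c}\bigr)\le\frac1\rho\binom k2\sqrt{\frac{\log n}{2(n-1)}}.
\end{equation}
Consequently, if $1\le k(n)<n$ and
\begin{equation}
\label{eq:cond}
\frac{k(n)^2\sqrt{\log(n/k(n))}}{\sqrt n}\to0,
\end{equation}
then $\lim_{n\to\infty}\Pbb\bigl(U_{n,k(n)}\bigr)=1$.
\end{thm}

The second assertion is the theorem of \cite{M2026}, without the assumption $k(n)\to\infty$. The restriction $k(n)<n$ is implicit in that paper, whose lemmas assume $k(n)=o(n)$. It is needed because \eqref{eq:cond} holds trivially for $k(n)=n$, whereas $\Pbb(U_{n,n})=n!\,2^{-\binom n2}\to0$ in Model $M_1$.

Two special cases can be read off from \eqref{eq:main}. The second, which is the case $k=2$, gives the results of \cite{MM2024} and \cite{AM2026} with an explicit rate.

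\begin{cor}
In Model $M_{[0,1]}$, we have $\Pbb(U_{n,k(n)})\to1$ whenever $k(n)=o\bigl((n/\log n)^{1/4}\bigr)$. Moreover, for $n\ge2$,
$$
1-r_n(M_{[0,1]})\le\frac1\rho\sqrt{\frac{\log n}{2(n-1)}}.
$$
\end{cor}

As observed in \cite{M2026}, the bottom of the ranking behaves like the top.

\begin{pro}
\label{pro:sym}
Theorem~\ref{thm1} remains true when $U_{n,k}$ is replaced by the event $\{s_{(1)}(n)<\cdots<s_{(k)}(n)\}$.
\end{pro}

\begin{proof}[Proof of Proposition~\ref{pro:sym}]
Replacing every $X_{ij}$ by $1-X_{ij}$ preserves the law of the tournament and reverses the order of the scores.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Center the outcomes and the scores by setting
$$
Y_{ij}=X_{ij}-\tfrac12=-Y_{ji},\qquad S_i=\sum_{j\ne i}Y_{ij}=s_i(n)-\frac{n-1}2 .
$$
Let $\mathcal W$ be the set of all rearrangements of the vector $(k-1,k-2,\ldots,1,0,\ldots,0)\in\mathbb R^n$. For $w\in\mathcal W$, define
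\begin{equation}
\label{eq:L}
L(w)=\sum_{i=1}^n w_iS_i=\sum_{i<j}(w_i-w_j)Y_{ij},
\qquad\text{and let}\qquad
F=\max_{w\in\mathcal W}L(w).
\end{equation}
We use two lemmas, both proved in Appendix~\ref{app}.

\begin{lem}
\label{lem:replay}
$\displaystyle \rho\,(n-1)\,\Pbb\bigl(U_{n,k}^c\bigr)\le\Ebb F$.
\end{lem}

\begin{lem}
\label{lem:max}
$\displaystyle \Ebb\max_{i}S_i\le\sqrt{(n-1)(\log n)/2}$.
\end{lem}

The entries of each $w\in\mathcal W$ are nonnegative and add up to $\binom k2$, so $F\le\binom k2\max_iS_i$. The two lemmas therefore give \eqref{eq:main}.

Now let $k=k(n)<n$ satisfy \eqref{eq:cond}. Since $\log(n/k)\ge1-k/n\ge1/n$, we have $k^2/n\to0$. Hence $\log n\le2\log(n/k)$ for large $n$, and by \eqref{eq:cond} the right-hand side of \eqref{eq:main} tends to zero.
\end{proof}

\begin{rem}
The proof does not use the countability of the set of outcomes. Thus Theorem~\ref{thm1} holds for every nondegenerate distribution on $[0,1]$ that is symmetric about $\frac12$.
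\end{rem}

\appendix

\section{Proofs}
\label{app}

\subsection{Proof of Lemma \ref{lem:replay}}

\begin{proof}
Rank the players by decreasing score, breaking ties by label, and give the player in position $r$ the weight $\max(k-r,0)$. Call this weight vector $a$. Since larger weights go to larger scores, $L(a)=F$.

If $U_{n,k}$ occurs, put $b=a$. Otherwise, take the least $r<k$ for which the players in positions $r$ and $r+1$ have equal scores, and obtain $b$ from $a$ by exchanging their weights. In both cases $b\in\mathcal W$ and
\begin{equation}
\label{eq:ab}
L(a)=L(b)=F.
\end{equation}
On $U_{n,k}^c$, the vector $d=a-b$ has one entry $1$, one entry $-1$ and $n-2$ zeros. On $U_{n,k}$ it vanishes. Hence
\begin{equation}
\label{eq:d}
\sum_{i<j}|d_i-d_j|=2(n-1)\,\1\{U_{n,k}^c\}.
\end{equation}

Fix $i<j$ and replay the match between $i$ and $j$. That is, replace $Y_{ij}$ by a copy $Y'$ that is independent of the whole tournament, and $Y_{ji}$ by $-Y'$. Let $F^{ij}$ be the new value of $F$, so that $\Ebb F^{ij}=\Ebb F$, and put $\Delta=Y'-Y_{ij}$. The replay adds $(w_i-w_j)\Delta$ to each $L(w)$. Both $a$ and $b$ compete in the maximum defining $F^{ij}$, so \eqref{eq:ab} gives
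\begin{align}
F^{ij}-F&\ge\max\bigl\{(a_i-a_j)\Delta,\ (b_i-b_j)\Delta\bigr\}\nonumber\\
&=\tfrac12(a_i-a_j+b_i-b_j)\,\Delta+\tfrac12|d_i-d_j|\,|\Delta|.
\label{eq:gain}
\end{align}
Write $\Ebb'$ for expectation over $Y'$ alone. The original tournament, and with it $a$, $b$ and $d$, is then held fixed. Because $Y'$ is symmetric,
\begin{equation}
\label{eq:Delta}
\Ebb'\Delta=-Y_{ij},\qquad
\Ebb'|\Delta|=\tfrac12\,\Ebb'\bigl(|Y'-Y_{ij}|+|Y'+Y_{ij}|\bigr)\ge\Ebb'|Y'|=\rho .
\end{equation}
Apply $\Ebb'$ to \eqref{eq:gain} and sum over $i<j$. By \eqref{eq:Delta} and \eqref{eq:L}, and then by \eqref{eq:ab} and \eqref{eq:d},
\begin{align*}
\sum_{i<j}\bigl(\Ebb'F^{ij}-F\bigr)
&\ge-\frac{L(a)+L(b)}2+\frac\rho2\sum_{i<j}|d_i-d_j|\\
&=-F+\rho\,(n-1)\,\1\{U_{n,k}^c\}.
\end{align*}
The left-hand side has expectation zero, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}

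\begin{proof}
Let $\lambda>0$. Since $Y_{12}$ is symmetric and $|Y_{12}|\le\frac12$,
\begin{equation}
\label{eq:mgf}
\Ebb e^{\lambda Y_{12}}=\Ebb\cosh(\lambda Y_{12})\le\cosh(\lambda/2)\le e^{\lambda^2/8}.
\end{equation}
Each $S_i$ is a sum of $n-1$ independent copies of $Y_{12}$, so Jensen's inequality gives
$$
\exp\Bigl(\lambda\,\Ebb\max_iS_i\Bigr)\le\sum_{i=1}^n\Ebb e^{\lambda S_i}\le n\,e^{(n-1)\lambda^2/8}.
$$
Take logarithms and choose $\lambda=\sqrt{8(\log n)/(n-1)}$.
\end{proof}

\begin{rem}
The argument also explains why the same scale occurs for random graphs, although their degrees are positively correlated. In $G(n,p)$ with $n\ge3$ and $0<p<1$, put $Y_{ij}=Y_{ji}=\1\{ij\text{ is an edge}\}-p$, so that the $S_i$ are the centered degrees. In \eqref{eq:L}, \eqref{eq:d} and \eqref{eq:gain}, the differences $w_i-w_j$, $a_i-a_j$, $b_i-b_j$ and $d_i-d_j$ become sums, and the factor $2(n-1)$ in \eqref{eq:d} becomes $2(n-2)$. In place of \eqref{eq:Delta} we have $\Ebb'\Delta=-Y_{ij}$ and $\Ebb'|\Delta|\ge\min(p,1-p)$. The bound $\Ebb e^{\lambda Y_{12}}\le e^{\lambda^2/8}$ of \eqref{eq:mgf} holds for every centered variable confined to an interval of length one \citep{H1963}. Nothing else changes, so the probability of a tie among the $k$ largest degrees is at most
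$$
\binom k2\frac{\sqrt{(n-1)(\log n)/2}}{(n-2)\min(p,1-p)}.
$$
For fixed $p$, this recovers the sufficiency of $k=o\bigl((n/\log n)^{1/4}\bigr)$, which is due to \cite{B1981}.
\end{rem}

\end{document}
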